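# A Shallow and Sample-Optimal Mechanism for In-Context Sparse Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider in-context learning (ICL) of tasks whose label is the sum of $s$ unknown tokens out of $m$. Abernethy, Agarwal, Marinov and Warmuth proposed a transformer that locates these tokens one at a time, in depth linear in $s$, and stated a sample bound of $O(\frac s\epsilon\log\frac m\epsilon)$. With the same token and label embeddings, we construct a one-head causal transformer that treats all tokens at once. If only $O(1)$ relevant tokens share any nonzero discretized value, it has polylogarithmic depth and learns from $O(\frac s\epsilon\log\frac{em}{s\delta})$ examples. Nothing else is assumed about the inputs, and the sample bound is optimal in all four parameters. For labels in $[0,1]$, the same bound holds under arbitrary collisions, in depth $\tilde O(\min\{s,1/\epsilon\})$. A cumulative version holds for adversarial prompts. We also show that some such restriction is necessary for a bound linear in $s$: in general the sample complexity is $\tilde\Theta(s^{3/2}/\epsilon)$.

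## 1 Introduction

A language model can often infer a task from a few demonstrations in its prompt, with its weights held fixed [6]. Many such tasks amount to finding the relevant positions of an input and combining their contents. A model has two limited resources for this: the examples in the prompt, and the layers in one forward pass. This paper asks: *Can a transformer retrieve many relevant tokens from an optimal number of examples, without spending a layer on each of them?*

The closest work is that of Abernethy, Agarwal, Marinov and Warmuth [1], who introduced tokenized sparse regression as a model of these tasks. Their main learning result (Theorems 3 and 6) states that a one-head transformer with $O(m)$ layers attains error $2\epsilon$ from $O(s\log(m/\epsilon)/\epsilon)$ examples. The construction in their appendix uses $O(s)$ layers. It repeatedly selects a position and subtracts its token from the label. Other constructions for sparse ICL [4, 8, 13] treat a whole input vector as one token and obtain their statistical rates under random-design assumptions, such as Gaussian inputs. Appendix A discusses further work.

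Two features of [1] affect the comparison. First, the proof of its Theorem 6 ends by replacing $\epsilon$ with $\epsilon/s$. The bound derived for tokens in $[0,1]$ is therefore $O(s^2\log(ms/\epsilon)/\epsilon)$. Second, selecting positions greedily can fail. For the support $\{1,2\}$ and inputs $(a,b,a)$ and $(a,b,b)$, all three positions tie, but the third belongs to no consistent pair. In fact, finding a consistent support is NP-hard. It contains exact cover by 3-sets, with one position per set, one binary example per element, and all labels equal to $1$. Our mechanism therefore keeps a fractional hypothesis and rounds only its predictions.

**Our Contributions.**

- **Polylogarithmic depth:** If at most $r$ relevant tokens collide, $\tilde O(r)$ layers suffice, however large $s$ is. Irrelevant tokens may collide freely with each other and with the relevant ones.
- **Optimal sample complexity:** For $r=O(1)$ we use $O(\frac s\epsilon\log\frac{em}{s\delta})$ examples and prove a matching lower bound. This removes the factor $s$ from the bound derived in [1], and the $\log(1/\epsilon)$ from the bound stated there.
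- **Adversarial prompts:** The cumulative error beyond $\epsilon$ is bounded independently of the prompt length. The depth and width depend on that length only through logarithms.
- **The cost of collisions:** With no restriction on the distribution, the optimal exponent of $s$ is $3/2$.

## 2 Problem Setting and Notation

### 2.1 The Transformer Architecture

A layer consists of one causally masked softmax attention head, followed by an MLP with one hidden GeLU layer. Both have skip connections. As in the constructions of [1], there is no layer normalization, arithmetic is exact, and weights may be large. The *width* is the largest embedding or hidden dimension. Predictions are read from coordinates of the final state.

### 2.2 In-Context Sparse Retrieval

Fix $m\ge2$, $s\in[m]$, $n\ge1$ and $\epsilon\in(0,1]$. A task has a support $S\subseteq[m]$ of size $s$, with indicator vector $\beta$. The label of $x\in[0,1]^m$ is $y=f^\star(x)=\langle\beta,x\rangle$. The prompt is already segmented:
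$$\texttt{<begin>},\ x_{1,1},\dots,x_{1,m},\ y_1,\ \dots,\ y_n,\ x_{n+1,1},\dots,x_{n+1,m}.$$
The positional code of a token in example $t$ consists of $(1,t,t^2)$ and a one-hot code of its slot. The label and `<begin>` have their own slots.

We use the bucket embedding of [1]. Let $V=\lceil4s/\epsilon\rceil$ and $\bar x_j=\lfloor Vx_j\rfloor/V$. Token $x_j$ is embedded as the basis vector $e_{\bar x_j}\in\mathbb R^{V+1}$, and the label is embedded as
$$h=\sum_{j\in S}e_{\bar x_j}.$$
This additive label embedding is the one used in [1, Appendix E, proof of the separation lemma]. It can carry more information than the number $y$. Corollary 1 treats plain numerical labels.

**Definition 1.** Let $1\le r,Y\le s$. An example is *$(r,Y)$-bounded* if $h(v)\le r$ for every bucket $v>0$, and $y\le Y$.

Every example is $(s,s)$-bounded. Throughout, we write
$$B=\min\{r,Y\},\qquad T=\min\{r,Y/\epsilon\},\qquad d=s\ln(em/s)\le m.$$

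## 3 An Overview of Results

### 3.1 Learning with few layers and few examples

**Theorem 1 (Shallow transformers learn sparse retrieval).** *There is a one-head transformer, depending only on $(m,s,n,\epsilon,r,Y)$, with $O(T\log^7(mn))$ layers and width $O(m\log(mn)+s/\epsilon)$, that outputs two predictions $\hat y_t$ and $f_{t-1}(x_t)$ at the last token of each $x_t$. For an absolute constant $C$ and every support $S$, the following hold.*

*(a) On every sequence of $(r,Y)$-bounded examples,*
$$\sum_{t=1}^{n+1}\big(|\hat y_t-y_t|-\epsilon\big)_+\le C\,B\,s\ln(em/s).$$

*(b) If the examples are i.i.d. from any distribution on $(r,Y)$-bounded examples, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathbb E_x|f_n(x)-f^\star(x)|\le\epsilon+\frac{Cs\,\big(B\ln(em/s)+\ln(1/\delta)\big)}n.$$

The table gives orders of magnitude for error $2\epsilon$ and constant $\delta$, with $L=\log^7(m/\epsilon)$.

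| Result | Layers | Examples |
|---|---|---|
| [1], as stated | $m$ | $s\log(m/\epsilon)/\epsilon$ |
| [1], appendix | $s$ | $s^2\log(ms/\epsilon)/\epsilon$ |
| Theorem 1, $r=O(1)$ | $L$ | $s\log(em/s)/\epsilon$ (optimal) |
| Theorem 1, labels in $[0,1]$ | $\min\{s,1/\epsilon\}\,L$ | $s\log(em/s)/\epsilon$ (optimal) |
| Theorem 1, no restriction | $sL$ | $s^2\log(em/s)/\epsilon$ |

The mechanism also works without the additive embedding, at a slower rate.

**Corollary 1 (Numerical labels).** *Suppose that each token and label is given only as a real number, and that $y\le Y$. Then Theorem 1 holds with $B=T=Y/\epsilon$ and with $\log(mn/\epsilon)$ in place of $\log(mn)$.*

### 3.2 Limits on the number of examples

The lower bounds apply to arbitrary randomized learners that see $x_t$, $y_t$ and $h_t$. A learner *succeeds* on a class of tasks if, on each task, its risk is at most $2\epsilon$ with probability at least $1-\delta$. Assume $m\ge2s$, $\epsilon\le1/16$ and $\delta\le1/8$.

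**Theorem 2 (Optimality).** *Success on all $(1,s)$-bounded distributions requires $n=\Omega\big(\frac s\epsilon\ln\frac{em}{s\delta}\big)$. Success on all $(1,1)$-bounded distributions requires $n=\Omega\big(\frac s\epsilon\ln\frac{em}s\big)$.*

**Theorem 3 (Unrestricted collisions).** *For $s\ge23$, success on all distributions on $[0,1]^m$ requires $n=\Omega\big(s^{3/2}/(\epsilon\ln s)\big)$. A learner with unlimited computation succeeds with $n=O\big((s^{3/2}\ln(em/s)+s\ln(1/\delta))/\epsilon\big)$.*

In particular, the rate stated in [1] cannot hold for all distributions on $[0,1]^m$.

## 4 Learning a Stable Hypothesis

Let $\chi_v\in\{0,1\}^m$ indicate the positions of an input that fall in bucket $v$. Each example supplies the nonnegative equations $\langle\chi_v,\beta\rangle=h(v)$. We choose an approximate solution $w_t$ for every prefix of the prompt, in such a way that the whole sequence moves very little. Each prediction error then has to be paid for by movement. Since $w_t$ is defined without reference to $w_{t-1}$, all prefixes can be processed simultaneously.

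**Constants.** Put $\eta=1/(128T)$. Let $\Lambda=O(\log(mn/\eta))$ be the least positive integer with
$$2^\Lambda\ge(2^{20}mn\Lambda/\eta)^4.\tag{1}$$
Every comparison below between $2^\Lambda$ and a polynomial in the parameters follows from (1). Set
$$K=2^{15}\Lambda,\qquad\mu=\frac\eta{2\Lambda},\qquad\kappa=\frac\mu K,\qquad\omega=2^{-\Lambda},\qquad\tilde w_j=w_j+\omega.$$

**A spline version of entropy.** Let $\iota$ interpolate $1/x$ linearly between the powers of two in $[2^{-\Lambda},2^\Lambda]$, and be constant outside. On that interval, $1\le x\iota(x)\le9/8$. Define $\phi$ by $\phi(0)=0$, $\phi'(0)=1$ and $\phi''(w)=\iota(\tilde w)/(2\Lambda)$. Then $\phi(w)\ge w$. For $w\ge0$ with $\tilde w\le2^\Lambda$,
$$1\le\phi'(w)\le2,\qquad\frac1{2\Lambda\tilde w}\le\phi''(w)\le\frac1{\Lambda\tilde w}.\tag{2}$$
We apply $\phi$ to vectors coordinatewise. Let $D$ be the Bregman divergence of $\sum_j\phi(w_j)$. On the range of (2), coordinate by coordinate,
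$$D(w,w')\ge\frac{\Delta(w,w')}{4\Lambda},\qquad\text{where}\quad\Delta(w,w')=\sum_j\frac{(w_j-w'_j)^2}{\tilde w_j+\tilde w'_j}.\tag{3}$$

**The estimator.** After $t\le n+1$ examples we have the following *rows* $(a,b)$:

- $m$ copies of $(\mathbf 1,s)/(s+1)$;
- for each $t'\le t$ and $j\in[m]$, the row $(\chi_v,h(v))/(h(v)+1)$ of example $t'$, where $v=\bar x_{t',j}$.

There are $N\le3mn$ rows. Each has $a\in[0,1]^m$ and $\langle a,\beta\rangle=b\le1$.

Let $I_+$ and $I_-$ index two copies of the rows. For $i\in I_\pm$, put $\sigma_i=\pm1$ and $\gamma_i=\sigma_ib_i+\eta$. Add to each of $I_\pm$ a *null index* with $a_i=0$ and $\gamma_i=0$, and let $I=I_+\cup I_-$. With $w^0=(s/m)\mathbf 1$, define
$$g_i(w)=\sigma_i\langle a_i,w\rangle-\gamma_i+\kappa\langle a_i,\phi(w)\rangle,\qquad\psi_i(w)=e^{\Lambda(\langle a_i,\phi(w)\rangle-3)},$$
$$G(w)=\frac1mD(w,w^0)+\sum_{i\in I}\psi_i(w),\qquad F_t(w)=\kappa G(w)+\mu\sum_\pm\ln\sum_{i\in I_\pm}e^{g_i(w)/\mu}.$$
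The function $F_t$ is strictly convex and coercive on $w\ge0$. Let $w_t$ be its minimizer there. The penalties $\psi_i$ and the curvature in $g_i$ are included to make $w_t$ computable in few layers.

**Lemma 1 (Stability).** *For every $t$, we have $G(w_t)\le1$, and $|\langle a,w_t\rangle-b|\le2\eta$ for all rows present at time $t$. Moreover, $\sum_{t=1}^{n+1}\Delta(w_t,w_{t-1})\le4d$.*

**Inference with the learned hypothesis.** Let $\operatorname{rd}(q)=q+\frac14-\operatorname{dist}(q+\frac14,\mathbb Z)$. This continuous function equals the integer $k$ on $[k-\frac14,k+\frac14]$, and it moves no point by more than $\frac14$. We predict
$$\operatorname{pred}(w,x)=\sum_vv\cdot\operatorname{rd}(\langle\chi_v,w\rangle).$$
The analysis uses the convex loss
$$\ell(w;x)=\sum_vv\,\big(|\langle\chi_v,w\rangle-h(v)|-\tau_v\big)_+,\qquad\tau_v=\max\{\tfrac1{16},\,4\eta(h(v)+1)\}.$$

**Lemma 2 (Errors force movement).** *On $(r,Y)$-bounded examples:*

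*(a) if $\|\hat w-w\|_1\le\eta$, then $|\operatorname{pred}(\hat w,x)-y|\le4\ell(w;x)+\epsilon/2$;*

*(b) $\ell(w_{t-1};x_t)\le225B\,\Delta(w_t,w_{t-1})$.*

Both lemmas are proved in Appendix B.

## 5 Computing the Hypothesis with Attention

Lemma 1 concerns the particular point $w_t$, so an arbitrary nearly feasible vector will not do. We approach $w_t$ by a primal-dual iteration whose dual variables are attention weights.

Fix a prefix. Let $\mathcal P$ be the set of positive vectors indexed by $I$ that sum to one on each of $I_\pm$. Put
$$\Omega=\{w\ge0:\langle a_i,w\rangle\le5\text{ for all }i\},\qquad Z=\Omega\times\mathcal P.$$
For $z=(w,p)$ and $\theta=(\theta^w,\theta^p)$, define
$$\rho(z)=G(w)+\sum_ip_i\langle a_i,\phi(w)\rangle+K\sum_ip_i\ln p_i,\qquad R_\theta(z)=\rho(z)+\langle\theta,z\rangle,$$
$$W(z)=\Big(\sum_ip_i\sigma_ia_i,\ \big(\gamma_i-\sigma_i\langle a_i,w\rangle-2\kappa\langle a_i,\phi(w)\rangle\big)_{i\in I}\Big).$$

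**The inner iteration.** For fixed $w$, the function $R_\theta(w,\cdot)$ is minimized by a softmax on each of $I_\pm$:
$$p_i(w)\propto\exp\big(-(\theta^p_i+\langle a_i,\phi(w)\rangle)/K\big).\tag{4}$$
The partial derivative of $R_\theta$ in $w_j$ is $\nabla_j=c_j(z)\phi'(w_j)-u_j$, where
$$c_j(z)=\frac1m+\sum_ia_{ij}\big(p_i+\Lambda\psi_i(w)\big),\qquad u_j=\frac{\phi'(s/m)}m-\theta^w_j.$$
Let $\hat u_j=2/\iota(\max\{u_j,1/m\})$ and $\nu=1/(256\Lambda)$. Starting from $w=0$, repeatedly evaluate $\nabla$ at $(w,p(w))$ and update
$$\alpha_j=\nu\min\{1,\nabla_j/\hat u_j\},\qquad\tilde w_j^+=\max\{\omega,\ \tilde w_j(1-\alpha_j+\alpha_j^2)\}.\tag{5}$$

**Lemma 3.** *If $\|\theta^w\|_\infty\le1/\kappa$, then $O(\Lambda^4)$ steps of (5) give a point $\hat z(\theta)=(w,p(w))\in Z$ with $R_\theta(\hat z(\theta))\le\min_ZR_\theta+2^{-2\Lambda}$.*

**The outer iteration.** Starting from $\theta=0$, repeat
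$$z=\hat z(\theta),\qquad\theta'=(1-\kappa)\theta+W(z),\qquad z'=\hat z(\theta'),\qquad\theta^+=(1-\kappa)\theta+W(z').\tag{6}$$

**Lemma 4.** *After $O(\Lambda^3/\eta)$ rounds of (6), the first component $\hat w_t$ of $\hat z(\theta)$ satisfies $\|\hat w_t-w_t\|_1\le\eta$.*

**Implementation using a transformer.** Each input token stores one row of the preceding example. The last token of an input holds $w$ and a compressed form of $\theta$, and attends to these rows.

**Lemma 5.** *A one-head transformer with $O(\Lambda^7/\eta)$ layers and width $O(m\Lambda+V)$ computes, at the last token of every $x_t$ and to within $\epsilon/2$, both $\operatorname{pred}(\hat w_{t-1},x_t)$ and $\operatorname{pred}\big(\frac1t\sum_{k<t}\hat w_k,\,x_t\big)$.*

Appendix C proves Lemmas 3 and 4, and Appendix D proves Lemma 5.

**Proof of Theorem 1.** Call the two outputs in Lemma 5 $\hat y_t$ and $f_{t-1}(x_t)$. Since $T\le m$, we have $\Lambda=O(\log(mn))$, which gives the size bounds. Let $X_t=\ell(w_{t-1};x_t)$. Lemmas 1 and 2(b) give $\sum_tX_t\le900Bd$. Lemmas 2(a), 4 and 5 give $|\hat y_t-y_t|\le4X_t+\epsilon$. This proves (a).

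For (b), let $\mathcal L(w)=\mathbb E_x\ell(w;x)$. Lemma 1 applied to the first row gives $\|w_t\|_1\le2s$, so $0\le X_t\le3s$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process
$$\exp\Big(\frac1{3s}\sum_{k\le t}\big(\tfrac12\mathcal L(w_{k-1})-X_k\big)\Big)$$
is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{t=0}^n\mathcal L(w_t)\le1800Bd+6s\ln(1/\delta).$$
This event depends only on the first $n$ examples. The average of the $\hat w_t$ is within $\eta$ of the average of the $w_t$ in $\ell_1$. Convexity of $\mathcal L$ and Lemma 2(a) now give (b). ∎

## 6 Conclusion

Sparse retrieval can be learned in context at the optimal statistical rate, with a depth governed by how many relevant tokens collide rather than by how many there are. This is a statement about what transformers can represent in exact arithmetic. We make no claim about training or finite precision. We have not optimized the seventh power of the logarithm, which exceeds $s$ for very sparse tasks. When both collisions and labels are unrestricted, our mechanism uses about $\sqrt s$ times more examples than the inefficient learner of Theorem 3. Whether a transformer of polynomial size can close that gap remains open.

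## A Related Work

Entropy potentials yield loss bounds logarithmic in the dimension for Winnow [12] and exponentiated gradient [11]. Refitting all past constraints and charging progress to relative entropy is the totally corrective argument of [16]. Lemma 1 is a version of this argument, and the passage from online loss to risk is standard [7]. Simulating these algorithms directly would take a layer for each update.

The coupled regularizer $\rho$ follows Sherman's area convexity [15] and its entropic form in [5]. Iteration (6) is a discounted form of dual extrapolation [14], analyzed through an inequality akin to relative Lipschitzness [9]. The truncated step (5), and its analysis by combining descent with a mirror potential, follow [3].

Diakonikolas and Kornowski [10] have obtained a width-independent parallel $\tilde O(1/\eta)$ rate for packing and covering programs, and we claim no new rate for linear programming. We prove our own convergence lemmas because the mechanism needs two further properties. It must approximate the specific minimizer $w_t$, and its entire state must fit in $O(m)$ coordinates of one token.

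## B Proofs of the Stability Results

**Proof of Lemma 1.** Write $\operatorname{kl}(x,y)=x\ln(x/y)-x+y$. Since $\phi''(w)\le1/(\Lambda w)$ on $(0,1]$,
$$D(\beta,w^0)\le\frac1\Lambda\sum_j\operatorname{kl}(\beta_j,s/m)=\frac s\Lambda\ln\frac ms.$$
Also $\langle a_i,\phi(\beta)\rangle\le2$. Hence $\psi_i(\beta)\le e^{-\Lambda}$, and for non-null $i$ we have $g_i(\beta)\le2\kappa-\eta\le-\mu\Lambda$. Therefore
$$F_t(w_t)\le F_t(\beta)\le\frac{\kappa s\ln(m/s)}{m\Lambda}+(\kappa|I|+2\mu N)e^{-\Lambda}\le\frac{\kappa d}{m\Lambda}\le\kappa.$$
The null indices make both logarithms in $F_t$ nonnegative. Thus $G(w_t)\le1$ and $g_i(w_t)\le\kappa\le\eta$. The latter gives $\sigma_i(\langle a_i,w_t\rangle-b_i)\le2\eta$ for both signs.

Adding rows increases the objective pointwise, and $F_{t-1}-\frac\kappa m\sum_j\phi(w_j)$ is convex. First-order optimality of $w_{t-1}$ therefore gives
$$F_t(w_t)\ge F_{t-1}(w_t)\ge F_{t-1}(w_{t-1})+\frac\kappa mD(w_t,w_{t-1}).$$
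Sum over $t$, and use $F_0\ge0$ and (3). ∎

**Proof of Lemma 2.** (a) Fix $v>0$, and put $q=\langle\chi_v,w\rangle$, $\hat q=\langle\chi_v,\hat w\rangle$ and $h=h(v)$. The error $|\operatorname{rd}(\hat q)-h|$ is zero if $|\hat q-h|\le1/4$, and it is always at most $2|\hat q-h|$.

If $\tau_v=1/16$ and the error is nonzero, then $|q-h|-\tau_v\ge|\hat q-h|-1/8\ge|\hat q-h|/2$. So the error is at most $4(|q-h|-\tau_v)_+$.

If $\tau_v>1/16$, then $h+1>2T$, so $r\ge h>T\ge1$. This forces $T=Y/\epsilon$ and $\tau_v\le\epsilon h/(16Y)$. The error is at most $2(|q-h|-\tau_v)_++4\tau_v$. Since $\sum_vvh(v)\le Y$, the terms $4v\tau_v$ of these buckets sum to at most $\epsilon/4$.

Finally, $|y-\sum_vvh(v)|\le s/V\le\epsilon/4$.

(b) For example $t$, put $q=\langle\chi_v,w_{t-1}\rangle$, $q'=\langle\chi_v,w_t\rangle$ and $A=|q-q'|$. Lemma 1 gives $|q'-h|\le2\eta(h+1)\le\tau_v/2$. If bucket $v$ contributes to the loss, then $A\ge1/32$ and its contribution is at most $vA$.

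Let $\Delta_v$ be the part of $\Delta(w_t,w_{t-1})$ coming from positions in this bucket. By Cauchy–Schwarz and $q'\le2h+1$,
$$A^2\le(q+q'+1)\Delta_v\le(A+4h+3)\Delta_v.$$
Thus $A\le(128h+97)\Delta_v$. Both $v$ and $vh$ are at most $B$, so $vA\le225B\Delta_v$. The buckets partition the positions, and summing over them finishes the proof. ∎

**Proof of Corollary 1.** Let each example contribute $m$ copies of the row $(x_t,y_t)/Y$. Use $\operatorname{pred}(w,x)=\langle w,x\rangle$ and $\ell(w;x)=(|\langle w,x\rangle-y|-\epsilon/4)_+$. Lemmas 1, 3 and 4 use only the first row and the conditions $a\in[0,1]^m$, $\langle a,\beta\rangle=b\le1$, so they still apply. Lemma 2(a) is immediate.

For Lemma 2(b), note that $|\langle w_t,x_t\rangle-y_t|\le\epsilon/64$. If $\ell(w_{t-1};x_t)>0$, then $A=|\langle w_t-w_{t-1},x_t\rangle|$ is at least this loss and at least $\epsilon/8$. As above, $A^2\le(A+5Y)\Delta(w_t,w_{t-1})$, so $A\le41(Y/\epsilon)\Delta(w_t,w_{t-1})$.

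In Appendix D, forming the rows reduces to gathering $x_{t-1}$ and copying $y_{t-1}$, and inference becomes one inner product. The proof of Theorem 1 is unchanged. ∎

## C Convergence of the Iterations

On $\Omega$ we have $\|w\|_1\le10m$ by the first row, and $\langle a_i,\tilde w\rangle\le6$. In particular (2) applies. Define
$$J(z,z')=\rho(z)+\rho(z')-2\rho\big(\tfrac{z+z'}2\big).$$

### C.1 The regularizer

**Lemma 6.** *The function $\rho$ is convex on $Z$, and for $z,z',z''\in Z$:*

*(i) $\displaystyle\rho(z)-\rho(z')-\langle\nabla\rho(z'),z-z'\rangle\ge\frac1{12\Lambda}\sum_jc_j(z')\frac{(w_j-w_j')^2}{\tilde w_j+\tilde w_j'}$;*

*(ii) $\|w-w'\|_1^2\le168m^2\Lambda\,J(z,z')$;*

*(iii) $|\langle W(z)-W(z'),z-z'\rangle|\le\kappa J(z,z')$;*

*(iv) $|\langle W(z')-W(z),z'-z''\rangle|\le\frac38\big(J(z,z')+J(z',z'')\big)$.*

*Proof.* Let $(\xi,\pi)=z-z'$ and $\lambda_i=\langle a_i,|\xi|\rangle$. At the point $(w(t),p(t))=z'+t(\xi,\pi)$, put $q_i=\sum_ja_{ij}\phi''(w_j(t))\xi_j^2$. By (2) and Cauchy–Schwarz, $q_i\ge\lambda_i^2/(12\Lambda)$. The second derivative of $\rho-G$ along the segment is at least
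$$\sum_i\Big(p_i(t)q_i-4|\pi_i|\lambda_i+\frac{K\pi_i^2}{p_i(t)}\Big)\ge\frac12\sum_i\Big(p_i(t)q_i+\frac{K\pi_i^2}{p_i(t)}\Big).\tag{7}$$
Here we used $4|\pi|\lambda\le p\lambda^2/(24\Lambda)+96\Lambda\pi^2/p$. Since $G$ is convex, so is $\rho$.

For (i), integrate (7) against $1-t$. Use $p_i(t)\ge(1-t)p_i'$ and $\phi''(w_j(t))\ge1/(2\Lambda(\tilde w_j+\tilde w_j'))$. This accounts for the part $\sum_ia_{ij}p_i'$ of $c_j(z')$. The other parts come from $G$, through (3) and the inequality
$$\psi_i(w)\ge\psi_i(w')\big(1+\Lambda\langle a_i,\phi(w)-\phi(w')\rangle\big).$$

Next, $J(z,z')$ is the integral of the second derivative of $\rho$ against $\min\{t,1-t\}$. The term $D/m$ of $G$ thus gives $J\ge\Delta(w,w')/(8m\Lambda)$. Cauchy–Schwarz gives $\|\xi\|_1^2\le21m\,\Delta(w,w')$, which proves (ii). Integrating (7), with Jensen's inequality for $1/p_i(t)$, also gives
$$J(z,z')\ge\sum_i\Big(\frac{(p_i+p_i')\lambda_i^2}{192\Lambda}+\frac K4\zeta_i\Big),\qquad\zeta_i=\frac{\pi_i^2}{p_i+p_i'}.\tag{8}$$

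From $\pi_i^2\le\zeta_i(2p_i'+|\pi_i|)$ we get $|\pi_i|\le\zeta_i+\sqrt{2p_i'\zeta_i}$. Let $\lambda_i'=\langle a_i,|w'-w''|\rangle\le10$. Then
$$|\pi_i|\lambda_i'\le(10+768\Lambda)\zeta_i+\frac{p_i'\lambda_i'^2}{1536\Lambda}.$$
Since $10+768\Lambda\le K/32$, applying (8) to both pairs yields
$$\sum_i|p_i-p_i'|\,\langle a_i,|w'-w''|\rangle\le\tfrac18\big(J(z,z')+J(z',z'')\big).\tag{9}$$

In (iii) the bilinear terms cancel, leaving at most $4\kappa\sum_i|\pi_i|\lambda_i$. Apply (9) with $z''=z$. In (iv), bound the $w$ component by (9). The $p$ component is at most $1+4\kappa$ times the left side of (9) with $z$ and $z''$ exchanged. ∎

### C.2 Proof of Lemma 3

Let $H(w)=R_\theta(w,p(w))$ for $w\ge0$.

**Localization.** Put $A=\max_i\langle a_i,w\rangle$, so that $\|w\|_1\le2mA$. We have $D(0,w^0)\le s/\Lambda$, and so $G(0)\le1$. The coupling term of $\rho$ is nonnegative and vanishes at $w=0$. Hence
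$$H(w)-H(0)\ge G(w)-G(0)+\langle\theta^w,w\rangle\ge e^{\Lambda(A-3)}-1-2mA/\kappa.$$
The right side is positive for $A\ge5$, so the set $\{H\le H(0)\}$ lies in $\Omega$. Thus $H$ has a global minimizer $w^\circ\in\Omega$. Write $z^\circ=(w^\circ,p(w^\circ))$ and $\operatorname{gap}(w)=H(w)-H(w^\circ)$. Then $\operatorname{gap}(0)\le1+10m/\kappa$.

**Growth.** Let $U_j=\max\{u_j,1/m\}\le2/\kappa$, so that $U_j\le\hat u_j\le2U_j$. Optimality over the orthant gives $\nabla_j\ge0$ at $z^\circ$. Hence $c_j(z^\circ)\ge U_j/2\ge\hat u_j/4$.

For $x,y\in[2^{-\Lambda},2^\Lambda]$ we have $\operatorname{kl}(x,y)\le12\Lambda(x-y)^2/(x+y)$. Indeed, use $\operatorname{kl}\le(x-y)^2/y$ if $x\le2y$, and $\operatorname{kl}\le2\Lambda x$ otherwise. Lemma 6(i) now gives, for $w\in\Omega$,
$$\Xi(w):=\sum_j\hat u_j\operatorname{kl}(\tilde w_j^\circ,\tilde w_j)\le576\Lambda^2\operatorname{gap}(w).\tag{10}$$

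**Descent.** Consider a step from $w\in\Omega$. Put $\xi=w^+-w$ and $\mathcal E=\sum_j|\nabla_j\xi_j|$. Since $\nabla_j\ge-\hat u_j$, we have $|\alpha_j|\le\nu$. Also $\nabla_j\xi_j\le0$ and $|\xi_j|\le2|\alpha_j|\tilde w_j$. From $c_j\le|\nabla_j|+\hat u_j$ we obtain
$$c_j|\xi_j|/\tilde w_j\le4\nu|\nabla_j|.$$

Along the step, each $\tilde w_j$ changes by a factor of at most $2$. Each $\psi_i$ changes by a factor of at most $e^{24\nu\Lambda}\le2$. With $p=p(w)$ fixed, the second derivative of $R_\theta$ along the step is therefore at most
$$\frac4\Lambda\sum_j\frac{c_j\xi_j^2}{\tilde w_j}+8\Lambda^2\sum_i\psi_i(w)\langle a_i,|\xi|\rangle^2\le52\Lambda\sum_j\frac{c_j\xi_j^2}{\tilde w_j}\le208\Lambda\nu\,\mathcal E\le\mathcal E.$$
The first inequality uses $\langle a_i,|\xi|\rangle^2\le6\sum_ja_{ij}\xi_j^2/\tilde w_j$. It follows that
$$\operatorname{gap}(w^+)\le\operatorname{gap}(w)-\mathcal E/2.\tag{11}$$
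By induction, all iterates remain in $\Omega$.

**The mirror potential.** Fix a coordinate and drop its index. Let $l=\ln(\tilde w^+/\tilde w)$ and $\zeta=\hat ul+\nu\nabla$. Since $1-\alpha+\alpha^2\ge e^{-\alpha}$, we have $l\ge-\alpha$ and hence $\zeta\ge0$.

We claim that $\zeta w^+\le4|\nabla\xi|$. This is clear if $w^+=0$. Otherwise the step is not clipped, so $l\le-\alpha+\alpha^2$ and $|\xi|\ge|\alpha|\tilde w/2$. If $\alpha=\nu\nabla/\hat u$, then $\zeta\le\hat u\alpha^2\le|\nabla\alpha|$. If $\alpha=\nu$, then $l\le0$, and again $\zeta\le|\nabla\alpha|$. The claim follows from $w^+\le2\tilde w$.

Using $\xi\le\tilde w^+l$, this coordinate's contribution to $\Xi$ changes by
$$\hat u(\xi-\tilde w^\circ l)\le(\zeta-\nu\nabla)(w^+-w^\circ)\le-\nu\nabla\,(w-w^\circ)+5|\nabla\xi|.$$
Convexity of $R_\theta$ on $Z$ and optimality of $p(w)$ give $\langle\nabla,w-w^\circ\rangle\ge\operatorname{gap}(w)$. Summing over coordinates,
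$$\Xi(w^+)\le\Xi(w)-\nu\operatorname{gap}(w)+5\mathcal E.$$

With (11), the potential $\Xi+10\operatorname{gap}$ decreases by at least $\nu\operatorname{gap}(w)$. By (10), it contracts by a factor $1-\nu/(586\Lambda^2)$ per step. It starts at $2^{O(\Lambda)}$ or less, so $O(\Lambda^4)$ steps suffice. ∎

### C.3 Proof of Lemma 4

The first component of $W$ lies in $[-1,1]^m$. Thus (6) preserves $\|\theta^w\|_\infty\le1/\kappa$, and Lemma 3 applies to every call. Let $\varepsilon_0=2^{-2\Lambda}$.

**The target.** Let $z^*=(w_t,p^*)$, where $p_i^*\propto e^{g_i(w_t)/\mu}$ on each of $I_\pm$. Lemma 1 gives $z^*\in Z$. The $w$ component of $\kappa\nabla\rho(z^*)+W(z^*)$ is $\nabla F_t(w_t)$. Its $p$ component has entries $\mu(1+\ln p_i^*)-g_i(w_t)$, which are constant on each of $I_\pm$. By convexity, $z^*$ minimizes $R_{W(z^*)/\kappa}$ over $Z$.

For every $\theta$ and $z_1,z_2\in Z$, evaluating $R_\theta$ at the midpoint gives
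$$J(z_1,z_2)\le\big(R_\theta(z_1)-\min_ZR_\theta\big)+\big(R_\theta(z_2)-\min_ZR_\theta\big).\tag{12}$$
Apply this with $\theta=W(z^*)/\kappa$, and then use Lemma 6(iii). For all $z'\in Z$,
$$\kappa\rho(z^*)-\kappa\rho(z')+\langle W(z'),z^*-z'\rangle\le-\kappa J(z^*,z')+\langle W(z')-W(z^*),z^*-z'\rangle\le0.\tag{13}$$

**One round.** Let $\Gamma(\theta)=R_\theta(z^*)-\min_ZR_\theta$, and let $z^+$ minimize $R_{\theta^+}$ over $Z$. We have $R_{\theta^+}=(1-\kappa)R_\theta+\kappa\rho+\langle W(z'),\cdot\rangle$. So (12) and (13) give
$$R_{\theta^+}(z^*)-R_{\theta^+}(z')\le(1-\kappa)\big(\Gamma(\theta)-J(z,z')+\varepsilon_0\big).$$
We also have $R_{\theta^+}=R_{\theta'}+\langle W(z')-W(z),\cdot\rangle$. So (12) and Lemma 6(iv) give
$$R_{\theta^+}(z')-R_{\theta^+}(z^+)\le2\varepsilon_0-J(z',z^+)+\tfrac38\big(J(z,z')+J(z',z^+)\big).$$
Adding the two bounds,
$$\Gamma(\theta^+)\le(1-\kappa)\Gamma(\theta)+3\varepsilon_0.$$

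Since $G(w_t)\le1$, we have $\Gamma(0)\le21+2K\ln|I|\le2^\Lambda$. After $O(\Lambda/\kappa)=O(\Lambda^3/\eta)$ rounds, $\Gamma(\theta)\le4\varepsilon_0/\kappa$. Then (12) gives $J(\hat z(\theta),z^*)\le5\varepsilon_0/\kappa\le2^{-\Lambda}$, and Lemma 6(ii) completes the proof. ∎

## D The Transformer Construction

We prove Lemma 5 by first describing an ideal network. Each of its operations is continuous, and is a locally uniform limit of transformer layers of a fixed size.

**Available operations.** The identity $\operatorname{GeLU}(x)-\operatorname{GeLU}(-x)=x$ provides affine maps, including the overwriting of a register. The function $\operatorname{GeLU}(Mx)/M$ converges to ReLU as $M\to\infty$. The expansion
$$\operatorname{GeLU}(x)+\operatorname{GeLU}(-x)=\sqrt{2/\pi}\,x^2+O(x^4)$$
provides squares, and hence products, with $O(1)$ units, as in [2]. Therefore $\iota$, $\phi$ and $\phi'$, which are splines with $O(\Lambda)$ knots, each take $O(1)$ layers and $O(\Lambda)$ units.

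Adding a large multiple of a bilinear positional score restricts attention, in the limit, to the visible maximizers of that score. Our positional code allows the scores $-(t'-t)^2$ and $-(t'-t+1)^2$, plus any function of the two slots.

**Storing the rows.** The integer $k_{t,j}=V\bar x_{t,j}$ is a linear function of the embedding. For $t\ge2$, token $(t,j)$ averages the vectors $mk_{t-1,l}e_l$ over the input tokens of example $t-1$. This gives it the whole vector $k_{t-1}$.

It also copies the embeddings of token $(t-1,j)$ and of label $t-1$. Their inner product is $h(v)$ for $v=\bar x_{t-1,j}$. The entries of $\chi_v$ are $(1-|k_{t-1,l}-k_{t-1,j}|)_+$. The value $1/(h(v)+1)$ comes from a linear interpolant with $s$ pieces. The token now forms its row and stores $a$ together with both values of $\gamma$.

Using positional flags, the tokens $(1,j)$ instead store the row $(\mathbf 1,s)/(s+1)$, and `<begin>` stores the null row. Label tokens are masked from here on. Consequently, token $(t,m)$ sees exactly the rows defining $F_{t-1}$.

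**Running the iterations.** Each token has work registers separate from its stored row. For $i\in I_\pm$, entry $i$ of the second component of $W$ equals
$$\big\langle(\mp w-2\kappa\phi(w),\,1),\ (a_i,\gamma_i)\big\rangle.$$
By induction on (6), $\theta_i^p=\langle\vartheta^\pm,(a_i,\gamma_i)\rangle$ for two vectors $\vartheta^\pm\in\mathbb R^{m+1}$. The same holds for $\theta'$. So the state consists of $O(m)$ numbers.

The scores in (4) are bilinear in the stored row and in $(\vartheta^\pm,\phi(w))$. Two attention layers with values $a_i$ therefore return $\sum_{I_+}p_ia_i$ and $\sum_{I_-}p_ia_i$.

A third layer gives the rows scores $\Lambda(\langle a_i,\phi(w)\rangle-3)$ and values $2Ma_i$. It gives `<begin>` the score $\ln M$ and the value $0$. As $M\to\infty$, its output converges to $\sum_{i\in I}\psi_i(w)a_i$.

All remaining operations in (5) and (6) are affine maps, products and splines. In particular, $1/\hat u_j=\iota(U_j)/2$ needs no division. Each inner step takes $O(1)$ layers, so token $(t,m)$ obtains $\hat w_{t-1}$ after $O(\Lambda^7/\eta)$ layers.

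**Applying the learned hypothesis.** Uniform attention to slot $m$ gives $\frac1t\sum_{k<t}\hat w_k$. Token $(t,m)$ also gathers $k_t$. For each of its two hypotheses $w$, it sorts the pairs $(k_{t,j},w_j)$ by key, using Batcher's network of depth $O(\log^2m)$. A comparator uses products with the bit $(k-k')_+-(k-k'-1)_+$.

On the sorted list, perform the simultaneous updates
$$w_j\leftarrow w_j+\mathbf 1[k_j=k_{j-2^l}]\,w_{j-2^l}\qquad(j>2^l)$$
for $l=0,\dots,\lceil\log_2m\rceil$. The last entry of each run of equal keys then holds $\langle\chi_v,w\rangle$.

To evaluate $\operatorname{rd}$, apply $O(\log m)$ folds $q\mapsto|q-2^l|$, with $l$ decreasing to $0$. They preserve distance to $\mathbb Z$ and end in $[0,1]$, where that distance is $\min\{q,1-q\}$. Multiplying the rounded counts by $v$ and summing over the ends of runs gives $\operatorname{pred}(w,x_t)$.

**Finite weights.** The embedded prompts lie in a compact set, and the positional coordinates are never modified. A finite composition of the above approximations therefore converges uniformly to the ideal network. Some finite choice of weights has output error at most $\epsilon/2$, with the same depth and width $O(m\Lambda+V)$. ∎

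## E Proofs of the Sample Complexity Limits

**Proof of Theorem 2.** Let $k=\lfloor\log_2(m/s)\rfloor$, and form $s$ disjoint blocks of $2^k$ positions. Choose one position of $S$ uniformly from each block. For each block and each $l\in[k]$, take the input that indicates the positions of that block whose index within the block has $l$th bit $1$. These $sk$ inputs are $(1,1)$-bounded. Their labels are independent fair bits, and each label determines its histogram.

Give each of these inputs probability $p/(sk)$, where $p=16\epsilon$, and put the remaining mass on $x=0$. If $n\le sk/(2p)$, each is unseen with probability at least $1/2$. Clip the predictions to $[0,1]$, which cannot increase the risk. The risk on these inputs then lies in $[0,p]$ and has mean at least $p/4$. It therefore exceeds $p/8=2\epsilon$ with probability at least $1/7>\delta$. Hence success requires $n>sk/(32\epsilon)$.

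For the confidence term, take disjoint supports $S_0$ and $S_1$. Let $x^*$ have entries $1/s,2/s,\dots,1$ on $S_1$ and zeros elsewhere. It is $(1,s)$-bounded for both supports, with labels $0$ and $(s+1)/2$. Give it probability $p=8\epsilon/s\le1/2$, and put the rest on $0$.

With probability at least $e^{-2pn}$, the input $x^*$ is unseen and both tasks give the same prompt. Any prediction at $x^*$ has risk at least $p(s+1)/4>2\epsilon$ for one of them. Thus $\frac12e^{-2pn}\le\delta$, which gives $n\ge\frac s{16\epsilon}\ln\frac1{2\delta}$. ∎

**Proof of Theorem 3.** *Lower bound.* Let $p=12\epsilon/\sqrt s$. With probability $p$, draw
$$x=(\zeta_1,1-\zeta_1,\dots,\zeta_s,1-\zeta_s,0,\dots,0)$$
with $\zeta$ uniform in $\{0,1\}^s$. Otherwise let $x=0$. Choose one position of $S$ uniformly from each pair. The tokens are binary, so $y$ determines $h$. Suppose $np\le s/(64\ln(s+1))$. By Markov's inequality, with probability at least $3/4$ the number $k$ of nonzero inputs is at most $s/(16\ln(s+1))$.

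Let $S'$ be an independent draw from the posterior given the prompt. For fixed inputs, the labels split the $2^s$ supports into at most $(s+1)^k$ classes, and the posterior is uniform on a class. A Hamming ball of radius $s/4$ contains at most $2^se^{-s/8}$ supports. So $S$ and $S'$ differ in at most $s/4$ pairs with conditional probability at most $(s+1)^ke^{-s/8}$. Overall, they differ in more than $s/4$ pairs with probability at least $3/4-e^{-s/16}\ge1/2$.

In that event, Khintchine's inequality shows that the two target functions are at $L_1$ distance at least $p\sqrt{s/8}>4\epsilon$. The learner has risk above $2\epsilon$ for at least one of them. Since $S$ and $S'$ are exchangeable given the prompt, it fails with probability at least $1/4$. Hence success requires $n>s^{3/2}/(768\,\epsilon\ln(s+1))$.

*Upper bound.* We combine halving [12] with exponentiated gradient [11]. Halving predicts the most common label among the consistent supports. Each mistake at least halves their number, so it makes at most $\log_2\binom ms\le2d$ mistakes.

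Exponentiated gradient starts from the uniform distribution $q_1$ on $[m]$ and predicts $s\langle q_t,x_t\rangle$. With $E_t=y_t-s\langle q_t,x_t\rangle$, it updates $q_{t+1,j}\propto q_{t,j}\exp(4E_tx_{t,j}/s)$. By Hoeffding's lemma, $\mathrm{KL}(\beta/s\,\|\,q_t)$ decreases by at least $2E_t^2/s^2$. Therefore $\sum_tE_t^2\le sd/2$.

Follow halving when the two predictions are within $\sqrt s$ of each other, and follow exponentiated gradient otherwise. If halving is correct, the loss is at most $E_t^2/\sqrt s$. If it is wrong, the loss is at most $|E_t|+\sqrt s\le E_t^2/\sqrt s+2\sqrt s$. The cumulative absolute loss is therefore $O(\sqrt s\,d)$.

All losses lie in $[0,s]$. Averaging the predictors and applying the supermartingale argument from the proof of Theorem 1 gives risk $O\big((\sqrt s\,d+s\ln(1/\delta))/n\big)$. ∎
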